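# Adaptive Arm-Sets Break the √K Rate of Multinomial Logistic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Yun and Jun (2024a) gave a regret bound of order $RdS\sqrt{KT}$ for multinomial logistic bandits with time-varying arm-sets, where $R$ and $S$ bound the norms of the reward vector and the unknown parameter. Later work on binary outcomes and on fixed arm-sets suggests that, for rewards in $[0,1]$, the bound should improve to $d\sqrt{KT}$. We show that it cannot. When the arm-sets may depend on past outcomes, every learner suffers regret $\Omega(dK^{3/5}\sqrt T)$, for $K$ up to order $d^5$. In particular, any guarantee that keeps the factor $d\sqrt{KT}$ must also pay $S^{1/5}$, although no polynomial factor of $S$ is needed with binary outcomes. The proof conceals the parameter of one outcome inside the learner's estimation errors for other outcomes. We also give a learner with leading regret $\widetilde O(dK^{2/3}\sqrt T)$, so the minimax exponent of $K$ lies between $3/5$ and $2/3$.

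| Result | Arm-sets | Type | Leading term |
|---|---|---|---|
| Zhang and Sugiyama (2023) | adaptive | upper | $RdKS^{3/2}\sqrt T$ |
| Lee et al. (2024a) | adaptive | upper | $RdS\sqrt{KT}$ |
| Boudart et al. (2025) | fixed | upper and lower | $d\sqrt{KV_\star}$ |
| **Theorem 1** | adaptive | lower | $dK^{3/5}\sqrt T$ |
| **Theorem 2** | adaptive | upper | $dK^{2/3}\sqrt T$ |

*Table 1: Regret bounds for rewards in $[0,1]$, without logarithmic factors. Here $R\le\sqrt K$, and $V_\star\le T/4$ is the sum over rounds of the reward variance of the optimal arm.*

## 1 INTRODUCTION

In a multinomial logistic (MNL) bandit (Amani and Thrampoulidis, 2021), playing an arm $x\in\mathbb R^d$ produces one of $K+1$ outcomes. The outcome follows a softmax model with $Kd$ unknown parameters and carries a known reward. In applications such as recommendation, the arms on offer change over time, often in response to earlier outcomes. Guarantees based on confidence sequences cover such *adaptive* arm-sets automatically.

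Lee et al. (2024a) studied how the regret in this setting depends on $S\ge\|\Theta_\star\|_F$. Their leading terms are $dS\sqrt{V_\star}$ for $K=1$ and $RdS\sqrt{KT}$ for general $K$. For $K=1$, the polynomial factor of $S$ was later removed (Lee et al., 2024b). For general $K$ and a fixed arm-set, Boudart et al. (2025) gave upper and lower bounds of order $d\sqrt{KV_\star}$.

Together, these results point to $d\sqrt{KV_\star}$ as the final form of the MNL bound. We show that this rate is unattainable with adaptive arm-sets.

**Contributions.** Firstly, we prove a lower bound of $\Omega(dK^{3/5}\sqrt T)$ for every learner (Theorem 1). The hard instances have finite arm-sets, rewards in $\{0,1\}$, and outcome probabilities at least $1/\mathrm{poly}(d,K)$. The bound holds at every horizon $T\ge(dK)^4$, so it is not a transient effect.

Secondly, we prove an upper bound with leading term $\widetilde O(dK^{2/3}\sqrt T)$ (Theorem 2). For rewards in $[0,1]$, the earlier bounds for adaptive arm-sets in Table 1 are at least linear in $K$ in the worst case. A gap of $K^{1/15}$ remains between our two results.

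**Outline.** Section 2 defines the problem. Sections 3 and 4 prove the lower and upper bounds, and Appendix A proves two supporting lemmas.

**Notations.** The letters $c,C$ denote positive universal constants that may change between occurrences. Both $\lesssim$ and $\widetilde O$ hide polylogarithmic factors. We write $\|x\|_M^2=x^\top Mx$ and use $\preceq$ for the Loewner order. A *frame* is a matrix with orthonormal columns. Subspaces and nets are always chosen by fixed measurable rules.

## 2 PROBLEM SETTING

The unknown parameter $\Theta_\star$ has rows $\theta^{(1)},\dots,\theta^{(K)}\in\mathbb R^d$, and $\theta^{(0)}=0$. In round $t$, the learner receives a finite subset $\mathcal X_t$ of the unit ball and plays $x_t\in\mathcal X_t$. It observes an outcome $o_t\in\{0,\dots,K\}$ with law
$$\mu_k(x_t,\Theta_\star)\propto\exp\langle x_t,\theta^{(k)}\rangle .$$
The rewards $\rho_1,\dots,\rho_K\in[0,1]$ and $\rho_0=0$ are known. With $f(x)=\sum_k\rho_k\mu_k(x,\Theta_\star)$, the regret is
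$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}f(x)-f(x_t)\Big).$$

An *instance* consists of $\Theta_\star$ and a possibly randomized rule that generates $\mathcal X_t$ from the past. As in Jin (2026), the rule may be tailored to $\Theta_\star$.

**Assumption 1.** $\max_k\|\theta^{(k)}\|_2\le B$ for a known $B$.

We may therefore take $S=\sqrt KB$. Let $\kappa_{\mathcal X}$ be the largest value of $1/\lambda_{\min}(\mathrm{diag}(\mu)-\mu\mu^\top)$ over the offered arms, where $\mu=(\mu_k(x,\Theta_\star))_{k=1}^K$. This eigenvalue is at least $\mu_0\min_k\mu_k$, so
$$\kappa_{\mathcal X}\le\bar\kappa:=(K+1)^2e^{4B}.$$

## 3 IMPROVED LOWER BOUND

**Overview and Main Theorem.** Our instances repeatedly force the learner to search many pairs of outcomes, while almost nothing learned about one pair helps with another.

**Theorem 1.** *Let $C\le K\le cd^5$, $T\ge(dK)^4$ and $B=31\log(dK)$. There is a reward vector $\rho\in\{0,1\}^K$ such that every learner has an instance satisfying Assumption 1 on which*
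$$\mathbb E[\mathrm{Reg}(T)]\ge c\,dK^{3/5}\sqrt T .$$

**Corollary 1.** *Let $a,b\ge0$. Suppose that, for rewards in $[0,1]$ and adaptive arm-sets, some learner always guarantees*
$$\mathbb E[\mathrm{Reg}(T)]\lesssim dK^aS^b\sqrt T+\mathrm{poly}(d,K,S,\kappa_{\mathcal X}).$$
*Then $a+b/2\ge3/5$. In particular, $a=1/2$ forces $b\ge1/5$.*

*Proof.* Apply Theorem 1 with $K\asymp d^5$ and $T$ a sufficiently large fixed power of $K$. Then $S\lesssim\sqrt K$ and $\kappa_{\mathcal X}\le\mathrm{poly}(K)$, so the additive term is negligible. Let $K\to\infty$. ∎

**Remark 1.** The corollary uses $\kappa_{\mathcal X}$, as does the binary bound of Lee et al. (2024a). The worst-case constant $\kappa$ over the whole Frobenius ball is exponential in $S$. Bounds with that additive term are vacuous at the horizons used in the corollary.

**Proof Sketch of Theorem 1.** Each arm puts almost all its probability on two outcomes, a rewarding *hub* and an unrewarding *partner*. It therefore measures only the difference of their logits. In each phase, one hub has a nonzero perturbation, which makes one of its edges profitable.

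The perturbation also leaves a weak trace on the hub's other edges, and a learner could ordinarily pool these traces to find the hub. We cancel them exactly against the current estimation errors of the partners, without changing the law of the arms. We then offer only arms with zero posterior mean, which prevents the learner from cheaply detecting the profitable edge. Each phase spoils only a few partners, so the construction can be repeated many times.

### 3.1 Complete Proof of Theorem 1

Let $q$ be the largest prime with $4q^5\le K$, and set
$$p=\lfloor d/(32q)\rfloor,\qquad r=qp,\qquad \sigma^2=\frac1{qr}.$$
By Bertrand's postulate, $q^5\asymp K$. The hypotheses let us assume that $p$ and $q$ exceed any given constant. Moreover $r\asymp d$ and $q^6p\le dK$.

For a polynomial $h$ over $\mathbb F_q$ with $h(0)=0$, consider the unit vector
$$q^{-1/2}\big(e^{2\pi\mathrm i\,h(z)/q}\big)_{z\in\mathbb F_q}\in\mathbb C^q\cong\mathbb R^{2q}.$$
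We call the $q^m$ vectors with $\deg h\le m$ the *code of degree $m$*. The inner product of two codewords depends only on the difference of their polynomials. For $m<q$, Weil's (1948) bound says that its absolute value is at most $(m-1)/\sqrt q$ for distinct codewords.

**A Gaussian Game.** There are $q^5$ hubs with parameters $b_i\in\mathbb R^{2r}$ and $3q^5$ partners with parameters $g_k\in\mathbb R^{22r}$. An arm is a tuple $(i,k,v,u)$ with $\|v\|\le1$ and $\|u\|\le\sqrt2$. Its value is
$$F=\langle b_i,v\rangle+\langle g_k,u\rangle,$$
and playing it reveals $Y\sim\mathcal N(F,1/\tau)$.

The game has $q^2$ phases of $N=\lfloor T/q^2\rfloor$ rounds, and we define $\tau$ by
$$\tau N=q^6p^2/16 .$$
We say that each round takes *time* $\tau$. The whole game takes time $q^8p^2/16$.

Each phase has its own $q^3$ hubs and has $q^5$ positions for partners. These are arranged in $q^2$ disjoint complete bipartite graphs, each with $q$ hubs and $q^3$ positions. A phase thus has $q^6$ edges. We write $i(j)$ for the hub of edge $j$ and $k(j)$ for the partner that will occupy its other end. At every hub, the $q^3$ edges are labelled with the distinct codewords $v_j$ of degree 3.

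All parameters are drawn before the game. The $g_k$ are independent $\mathcal N(0,\sigma^2I)$ vectors. Each phase independently draws a *secret* $(J,\zeta)$, where $J$ is a uniform edge and $\zeta\sim\mathcal N(0,I_p/p)$. We set
$$b_{i(J)}=v_J\otimes\zeta,$$
and $b_i=0$ for the other hubs of the phase.

**Choosing the Partners.** At the start of a phase, define
$$\Lambda_k=\sigma^{-2}I+\tau\sum uu^\top,\qquad \hat g_k=\tau\Lambda_k^{-1}\sum uY,$$
where the sums run over earlier plays involving partner $k$.

Call $k$ *worn* if these plays took time more than $r\sigma^{-2}/2=q^3p^2/2$. Call it *burnt* if it was adjacent to the hub $i(J)$ of an earlier phase. At most $q^5/8$ partners are worn and at most $q^5$ are burnt. We fill the positions with the first $q^5$ partners that are neither.

For a chosen partner, $\mathrm{tr}(\Lambda_k-\sigma^{-2}I)\le r\sigma^{-2}$, so at most $r$ eigenvalues of $\Lambda_k$ exceed $2\sigma^{-2}$. Take a frame $Q_k$ whose $20r$ columns lie in the span of the remaining eigenvectors and are orthogonal to $\Lambda_k^{1/2}\hat g_k$. Then $P_k=\sigma\Lambda_k^{1/2}Q_k$ satisfies
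$$\|P_k\|\le\sqrt2,\qquad P_k^\top\hat g_k=0,\qquad P_k^\top\Lambda_k^{-1}P_k=\sigma^2I. \tag{1}$$
The vector $e_k=P_k^\top g_k\in\mathbb R^{20r}$ is a whitened part of the estimation error $g_k-\hat g_k$.

Each chosen partner will receive a frame $U_k\in\mathbb R^{20r\times r}$. We split it into $q$ blocks $U_{[j]}$ of $p$ columns, one for each edge $j$ at $k$. For a unit vector $y\in\mathbb R^p$, the arm $(j,y)$ is the tuple
$$\big(i(j),\ k(j),\ v_j\otimes y,\ P_{k(j)}U_{[j]}y\big).$$
Its value is $\langle\alpha_j,y\rangle$, where
$$\alpha_j=\mathbb 1[i(j)=i(J)]\,\langle v_j,v_J\rangle\,\zeta+U_{[j]}^\top e_{k(j)}. \tag{2}$$

**Choosing the Frames.** We use the second term of (2) to cancel the first on every edge except $J$.

**Lemma 1.** *Let $e\sim\mathcal N(0,\sigma^2I_{20r})$ and fix $z\in\mathbb R^r$. From $e$, $z$ and fresh randomness, one can draw a uniformly distributed $20r\times r$ frame $U$ such that $U^\top e=z$ whenever $\|z\|\le\|e\|$.*

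*Proof.* Draw $O$ uniformly among orthogonal matrices with first column $e/\|e\|$. By rotation invariance, $O$ is Haar distributed and independent of $\|e\|$.

If $\|z\|\le\|e\|$, extend $z/\|e\|$ to a unit vector in $\mathbb R^{20r}$. Let $U^0$ consist of the first $r$ columns of an orthogonal matrix with this vector as its first row. Otherwise let $U^0$ be a fixed frame.

Since $U^0$ depends only on $z$ and $\|e\|$, the frame $U=OU^0$ is uniform. In the first case, $U^\top e=(U^0)^\top O^\top e=z$. ∎

If $k$ is not adjacent to $i(J)$, draw $U_k$ uniformly and independently of everything else, and put $w_k=U_k^\top e_k$.

If $k$ is joined to $i(J)$ by an edge $j$, draw a fresh $w_k\sim\mathcal N(0,\sigma^2I_r)$. For $j=J$, let $z_k=w_k$. For $j\ne J$, obtain $z_k$ from $w_k$ by subtracting $\langle v_j,v_J\rangle\zeta$ from the block of edge $j$. Draw $U_k$ by applying Lemma 1 to $e_k$ and $z_k$.

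Write $w_{[j]}\in\mathbb R^p$ for the block of $w_{k(j)}$ belonging to $j$. The phase *succeeds* if $\|z_k\|\le\|e_k\|$ for all $k$ adjacent to $i(J)$. In that case, (2) becomes
$$\alpha_j=\alpha_j^\circ:=w_{[j]}+\mathbb 1[j=J]\,\zeta\qquad\text{for every edge }j. \tag{3}$$

**Choosing the Arm-Sets.** Let $\sigma_0^2=\sigma^2$ and $\sigma_1^2=\sigma^2+1/p$. In each round, for every edge $j$ and $a\in\{0,1\}$, compute
$$\Sigma_{j,a}=\Big(\sigma_a^{-2}I+\tau\sum yy^\top\Big)^{-1},\qquad m_{j,a}=\tau\Sigma_{j,a}\sum yY,$$
with sums over earlier plays of $j$. Let $E_j\subset\mathbb R^p$ be a subspace of dimension $p-2$ orthogonal to $m_{j,0}$ and $m_{j,1}$. The arm-set consists of all $(j,y)$ with $y$ in a finite $1/2$-net of the unit sphere of $E_j$.

**Analyzing One Phase.** Fix a learner for the Gaussian game. Let $\mathcal G$ be the following record at the start of a phase: the learner's random seed, all earlier arms, observations, frames and secrets, and the parameters of all burnt partners.

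**Lemma 2.** *Conditionally on $\mathcal G$ and the frames of the phase, the variables $J$, $\zeta$ and $(w_{[j]})_j$ are independent. The secret has its prior law, and $w_{[j]}\sim\mathcal N(0,\sigma^2I_p)$. Moreover, the phase succeeds with probability at least $0.99$.*

*Proof.* Factor the joint law of the parameters and the record in chronological order. An unburnt $g_k$ enters only through its prior and the Gaussian densities of the observations involving $k$. Indeed, its frames were drawn without consulting it, and the arm-sets and plays are functions of the earlier record. All hubs joined to $k$ so far had $b_i=0$. The current secret enters only through its prior.

Given $\mathcal G$, the unburnt $g_k$ are therefore independent $\mathcal N(\hat g_k,\Lambda_k^{-1})$ vectors, independent of $(J,\zeta)$. By (1), the $e_k$ are independent $\mathcal N(0,\sigma^2I)$ vectors.

Now condition also on $(J,\zeta)$. The pairs $(U_k,w_k)$ are independent across $k$. Each consists of a uniform frame and an independent $\mathcal N(0,\sigma^2I_r)$ vector. This follows from Lemma 1 for partners adjacent to $i(J)$, and from rotation invariance for the others. Since this law does not depend on $(J,\zeta)$, the first claim follows.

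By chi-square tail bounds, outside an event of probability $e^{-cp}+2q^3e^{-cr}\le0.01$, every $k$ adjacent to $i(J)$ satisfies
$$\|\zeta\|^2\le2,\qquad \|w_k\|^2\le2/q,\qquad \|e_k\|^2\ge18/q .$$
Distinct labels at a hub have inner product at most $2/\sqrt q$ in absolute value. Hence $\|z_k\|\le3\sqrt{2/q}\le\|e_k\|$. ∎

**Lemma 3.** *In every round, with probability at least $3/4$, the value of the played arm is at least $1/8$ below that of the best available arm.*

*Proof.* Consider the *ideal* phase, which uses $\alpha_j^\circ$ in place of $\alpha_j$ and the same noise. By (3), it agrees with the actual phase on success. We analyze it conditionally on $\mathcal G$ and the frames, so that the learner is deterministic.

Let $\mathbb P_j$ be the law of the ideal observations given $J=j$, and let $\mathbb P_0$ be their law when $\zeta$ is replaced by zero. By Lemma 2, given $J=j$ and the past, $\alpha_l^\circ$ has law $\mathcal N(m_{l,a},\Sigma_{l,a})$ with $a=\mathbb 1[l=j]$. Under $\mathbb P_0$ the same holds with $a=0$.

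Every offered $y$ is orthogonal to both possible means. Under each of these measures, the next observation thus has conditional law $\mathcal N(0,1/\tau+s)$ for some $s\in[0,1]$. Two such laws have KL divergence at most $\tau^2$, so
$$\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le N\tau^2\le q^{14}p^4/T\le q^{-10}.$$
By Pinsker's inequality, the total variation distance is at most $0.01$.

Fix a round, and call an edge *exhausted* if it has already been played for time more than $p^2/2$. At most $q^6/8$ edges are exhausted. Comparing each $\mathbb P_j$ with $\mathbb P_0$ and averaging over $j$, we find that $J$ is exhausted with probability at most $1/8+0.01$.

Condition on $J$ and the past, and suppose that $J$ is not exhausted. Then $\mathrm{tr}\,\Sigma_{J,1}^{-1}\le3p^2/2$, so $\mathrm{tr}\,\Sigma_{J,1}\ge2/3$. Also $\|\Sigma_{J,1}\|\le2/p$.

The projection of $\alpha_J^\circ$ onto $E_J$ is a centered Gaussian vector. Its squared norm has mean at least $2/3-4/p$ and variance at most $8/p$. With probability at least $0.99$, its norm is therefore at least $1/2$, and some offered arm has value at least $1/4$.

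The value of the played arm is a centered Gaussian with variance at most $2/p$. It is at most $1/8$ with probability at least $0.99$. Including failure of the phase, the exceptional probabilities sum to at most $1/8+0.04<1/4$. ∎

Let $Z$ be the fraction of rounds with a gap of at least $1/8$, and let $\omega=((b_i),(g_k))$. We have $\mathbb EZ\ge3/4$ and $\mathbb E\|\omega\|^2=q^2+66q^4$. By Markov's inequality, we can fix $\omega$, together with the secrets, so that
$$\|\omega\|\le17q^2,\qquad \mathbb E[Z\mid\omega]\ge1/2. \tag{4}$$

**Embedding the Game in an MNL Bandit.** Identify the hubs and partners with distinct outcomes in $\{1,\dots,K\}$. Hubs have reward one and all other outcomes have reward zero.

Place four copies of the degree-5 code in orthogonal subspaces of $\mathbb R^{8q}$. One copy supplies *addresses* $a_i$ for the hubs, and the other three supply addresses $a_k$ for the partners. With $\beta=10\log(dK)$ and $\varepsilon=\sqrt{8\tau/\pi}$, set
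$$\theta^{(i)}=3(\beta a_i,\ \varepsilon b_i,\ 0),\qquad \theta^{(k)}=3(\beta a_k,\ 0,\ -\varepsilon g_k).$$
All other rows are zero. We represent the arm $(i,k,v,u)$ by
$$x=\tfrac13(a_i+a_k,\ v,\ u).$$
This uses $8q+24r\le d$ coordinates, and $\|x\|\le1$.

Let $\eta=25q^2\varepsilon$. Since $\tau T\asymp q^8p^2$, we have
$$T\eta^2=O((dK)^2),\qquad \eta^2=O((dK)^{-2}). \tag{5}$$
For $\|\omega\|\le17q^2$, Assumption 1 holds, and $\omega$ contributes at most $\eta$ to each logit in absolute value.

Let $\mu^0$ be the outcome law of $x$ when $\omega=0$. Under $\mu^0$, outcomes $i$ and $k$ have logit $\beta$ and all others have logit at most $\beta/2$. The other outcomes therefore have total probability
$$\gamma\le Ke^{-\beta/2}\le(dK)^{-4}.$$
By the translation invariance of the code, both $\gamma$ and the mean reward $f^0$ under $\mu^0$ are the same for all arms.

The true law $\mu$ satisfies $\mu_o=\mu_o^0(1+O(\eta))$ for every $o$, and $\log(\mu_i/\mu_k)=\varepsilon F$. Consequently,
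$$\mu_i=(1-\gamma)\big(\tfrac12+\tfrac{\varepsilon F}4\big)+O(\gamma\eta+\eta^3), \tag{6}$$
$$f(x)=f^0+(1-\gamma)\tfrac{\varepsilon F}{4}+O(\gamma\eta+\eta^3). \tag{7}$$
Equation (6) also holds for $\mu_k$, with $-F$ in place of $F$. By (5), the error in (7) is $O(\varepsilon q^2(dK)^{-2})$. A gap of $1/8$ in value thus costs at least $\varepsilon/64$ in MNL regret.

**Wrapping up the proof.** Given an MNL learner, we build a Gaussian learner by feeding it simulated outcomes. On observing $Y$, draw $o\sim\mu^0$. If $o\notin\{i,k\}$, report $o$. Otherwise report $i$ if $Y>0$ and $k$ if not. This procedure does not use $\omega$. Choose $\omega$ satisfying (4) for the resulting learner.

Let $\nu$ be the law of the simulated outcome. It agrees with $\mu^0$ outside $\{i,k\}$, and
$$\mathbb P[Y>0]=\tfrac12+\tfrac{\varepsilon F}4+O(\eta^3).$$
Together with (6), this gives
$$\mathrm{KL}(\mu,\nu)\le\sum_o\frac{(\mu_o-\nu_o)^2}{\nu_o}=O(\gamma\eta^2+\eta^6).$$

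The arm-set rule of our MNL instance runs the rule of the Gaussian game with this $\omega$. After each real outcome, it generates the required $Y$ from the conditional law of $Y$ given that outcome in the simulation. In any leftover rounds it offers only the zero arm.

The real and simulated processes differ only in the conditional law of each outcome. By the chain rule and (5), their KL divergence is $O(T\gamma\eta^2+T\eta^6)=O((dK)^{-2})$. Hence $\mathbb EZ\ge1/4$ in the real process, and
$$\mathbb E[\mathrm{Reg}(T)]\ge\frac14\cdot\frac T2\cdot\frac{\varepsilon}{64}\ge c\,q^4p\sqrt T\ge c\,dK^{3/5}\sqrt T.\qquad∎$$

## 4 IMPROVED UPPER BOUND

### 4.1 A Leading Term Sublinear in K

**Theorem 2.** *There is a learner that, on every instance satisfying Assumption 1, attains*
$$\mathbb E[\mathrm{Reg}(T)]\le\widetilde O\big(dK^{2/3}\sqrt T\big)+\mathrm{poly}(d,K,e^B,\log T).$$
*If the arm-set is fixed, a variant attains the leading term $\widetilde O(d\sqrt{KT})$.*

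On the class in Theorem 1, the additive term is polynomial in $d$, $K$ and $\log T$. The learner is not computationally efficient. The fixed-arm rate is due to Boudart et al. (2025). We include it so that the separation holds under one set of assumptions.

**Comparison to Prior Arts.** The closest work is Jin (2026), which shows that adaptive arm-sets increase the minimax regret of linear bandits with few arms per round. Dividing the horizon into phases while preserving a Gaussian posterior, as in Section 3, follows that work.

Jin's hidden arm is aligned directly with the learner's estimation error. That mechanism cannot exceed $d\sqrt{KT}$ here. MNL arms form a $d$-dimensional family, so a Gaussian error in $\mathbb R^{Kd}$ is within $\widetilde O(\sqrt d)$ standard deviations on all of them. Our construction combines the errors of many partners to conceal one larger signal. Lattimore (2023) used adaptive covariates in a related way to accumulate bias in regression.

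The repair experts and the master algorithm below also come from Jin (2026), whose master builds on Zimmert and Lattimore (2022). A direct transfer of that analysis to dimension $Kd$ suggests the rate $dK^{3/4}\sqrt T$. The exponent $2/3$ comes from the new potential bounds in Lemma 4. Our pairwise observations are a form of McFadden's (1978) sampling of alternatives, and the warm-up rule is in the style of Sawarni et al. (2024).

### 4.2 Proof Sketch of Theorem 2

We turn outcomes into noisy measurements of differences $\theta^{(j)}-\theta^{(k)}$. We then cap the information of each pair at a $1/g$ share of the information of either endpoint.

The prediction error splits into a pair term, two single-outcome terms and a residual. The first three have confidence bounds with total width $\widetilde O(d\sqrt{gKT})$. Capping makes the residual smaller than a generic error by a factor $\sqrt g$ on average. The residual can then be controlled by $\widetilde O(K/g^2)$ corrections, which exponential weights learns at cost $\widetilde O(dK\sqrt T/g)$. The choice $g=K^{1/3}$ balances the two costs.

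### 4.3 Complete Proof of Theorem 2

Symbols local to Section 3 are reused. Let $D=(K+1)d$ and $g=K^{1/3}$, and stack $\theta^{(0)},\dots,\theta^{(K)}$ into $\theta\in\mathbb R^D$. For a pair $e=(j,k)$ with $0\le j<k\le K$, define the linear map $\nabla_e\theta=\theta^{(j)}-\theta^{(k)}$.

We write $\mathsf P$ for quantities bounded by $\mathrm{poly}(d,K,e^B,\log T)$. Since $\mathrm{Reg}(T)\le T$, we may assume that $T$ exceeds each such quantity below.

We use two results of Abbasi-Yadkori et al. (2011).

- **Elliptical potential.** If $M_{s+1}\succeq M_s+\phi_s\phi_s^\top$ and $\|\phi_s\|_{M_s^{-1}}\le1$, then $\sum_{s\le n}\|\phi_s\|^2_{M_s^{-1}}\le2\log(\det M_{n+1}/\det M_1)$.
- **Self-normalized bound.** Let $G_t=I+\sum_{s<t}x_sx_s^\top$. For martingale differences $|\xi_s|\le1$, with probability at least $1-\delta$ we have $\|\sum_{s<t}\xi_sx_s\|_{G_t^{-1}}^2\le\log\det G_t+2\log(1/\delta)$ for all $t$.

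**A Pilot Estimator.** Let $\bar\theta_t$ be the maximum likelihood estimator under Assumption 1, and put $\Delta^2=\sum_k\|\bar\theta_t^{(k)}-\theta^{(k)}\|_{G_t}^2$. On the constraint set, the Hessian of the loss dominates $\bar\kappa^{-1}I_K\otimes(G_t-I)$. Taylor's theorem and the self-normalized bound give
$$\frac{\Delta^2-4KB^2}{2\bar\kappa}\le\Delta\sqrt{K\big(d\log(1+T)+2\log(KT)\big)}$$
for all $t\le T$, with probability at least $1-1/T$. Hence, for a known $C_0=\mathsf P$ with $C_0\ge2B+2$,
$$|x^\top\nabla_e(\theta-\bar\theta_t)|\le\delta_t(x):=C_0\|x\|_{G_t^{-1}}\qquad\text{for all }e,x,t. \tag{8}$$

Let $C_1=2dC_0^2\log(1+T)$, so that $\sum_t\delta_t(x_t)^2\le C_1$, and set $\lambda=1/(K^2C_1)$. If some offered arm has $\|x\|_{G_t^{-1}}>\lambda$, the learner plays it. This happens at most $\mathsf P$ times. The other rounds are called *regular*. In them, $\delta_t(x)^2\le\lambda$ for every offered arm, and so
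$$\sum_{t\text{ regular}}\delta_t(x_t)^4\le1. \tag{9}$$

**Pairwise Records.** The learner keeps records $(e,x,y)$ of two kinds.

*Genuine records.* After a regular round, draw an independent outcome from $\bar\mu=\mu(x_t,\bar\theta_t)$. If it differs from $o_t$, the two form a pair $e=(j,k)$. Record
$$(e,\ x_t,\ x_t^\top\nabla_e\bar\theta_t\pm2),$$
with the plus sign when $o_t=j$. Given $e$, the log-odds of the plus sign are $z=x_t^\top\nabla_e(\theta-\bar\theta_t)$, so the term $\pm2$ has mean $2\tanh(z/2)$. Under (8), given $x_t$, the pair $e$ occurs with probability
$$\mu_j\bar\mu_k+\mu_k\bar\mu_j\ge2e^{-\delta_t(x_t)}\bar\mu_j\bar\mu_k\ge\bar\mu_j\bar\mu_k. \tag{10}$$

*Synthetic records.* Initially, record $(e,\sqrt\lambda\,u,0)$ for every pair $e$ and standard basis vector $u$. At the very end of every round, record $(e,\sqrt\lambda\,x_t,\sqrt\lambda\,x_t^\top\nabla_e\bar\theta_t)$ for every $e$.

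Every record has the form
$$y=x^\top\nabla_e\theta+\xi+b .$$
Here $|\xi|\le4$, the variable $\xi$ is centered given the past and $(e,x)$, and $\xi=0$ for synthetic records. While (8) holds, genuine records have $|b|\le\delta_t(x_t)^3$, and
$$\sum b^2\le1+\lambda K^2(4B^2+C_1)\le3.$$

Summing over the records of $e$, define
$$V_e=\sum xx^\top,\qquad \hat\theta_e=V_e^{-1}\sum xy,\qquad S_e=\sum x(\xi+b).$$
Since $V_e\succeq\lambda G_t$, every genuine record arrives with $\|x\|_{V_e^{-1}}^2\le\lambda$.

**Capping the Pairs.** Let $(H_j)_{j=0}^K$ be the least solution of
$$H_j=\lambda I+\sum_{e\ni j}W_e,\qquad W_e=(V_e^{-1}+\Sigma_e)^{-1},\qquad \Sigma_{(j,k)}=g(H_j^{-1}+H_k^{-1}). \tag{11}$$
The right side of the first equation is monotone in both $(V_e)$ and $(H_j)$, and is at most $\lambda I+\sum_{e\ni j}V_e$. Iteration from $\lambda I$ therefore converges to a solution that lies below every supersolution. This solution is monotone in $(V_e)$.

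If each $V_e$ grows by a factor of at most $1+\epsilon$ in the Loewner order, then $((1+\epsilon)H_j)_j$ is a supersolution of the new system. So $H_j$, $W_e$ and $\Sigma_e^{-1}$ also grow by at most that factor.

Let
$$L=\lambda I+\sum_e\nabla_e^\top W_e\nabla_e,\qquad H=\mathrm{diag}(H_0,\dots,H_K).$$
Then $H$ is the block-diagonal part of $L$, and $L\preceq2H$. For a pair $e$ and a vector $x$, define
$$h=(V_e+\Sigma_e^{-1})^{-1}x,\qquad \tilde x=\Sigma_e^{-1}h=W_eV_e^{-1}x,$$
$$\ell_e(x)=x^\top h=\|h\|_{V_e}^2+\|\tilde x\|_{\Sigma_e}^2,\qquad r_e(x)=(I-LH^{-1})\nabla_e^\top\tilde x .$$
Since $x=V_eh+\tilde x$, we have the decomposition
$$x^\top\nabla_e\theta=h^\top V_e\nabla_e\theta+\tilde x^\top\nabla_eH^{-1}L\theta+r_e(x)^\top\theta. \tag{12}$$

The next two lemmas are proved in Appendix A. All summands are evaluated just before the record is added.

**Lemma 4.** *Summing over genuine records,*
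$$\sum\ell_e(x)\lesssim gD,\qquad \sum\|r_e(x)\|_{L^{-1}}^2\lesssim D/g .$$
*For each $j$, the sum of $\|\tilde x\|_{H_j^{-1}}^2$ over genuine records with $e\ni j$ is $\widetilde O(d)$.*

**Lemma 5.** *Suppose that each record updates a vector $n$ and a positive definite matrix $M$ to $n+\phi(\xi+b)$ and $M+\phi\phi^\top$, where $\phi$ is determined by $(e,x)$. Between records, $n$ and $M$ may change in any way determined by the past. With probability at least $1-T^{-2}$, at all times until (8) fails, the net increase of $\|n\|_{M^{-1}}^2$ caused by records is at most*
$$C\Big(\log T+\sum_{\mathrm{genuine}}\|\phi\|_{M^{-1}}^2\Big).$$

We apply Lemma 5 to each term of (12). In each case we start after the initial records, when $\|n\|^2_{M^{-1}}=O(1)$.

**The Pair Term.** Taking $(n,M)=(S_e,V_e)$ and using the elliptical potential bound gives $\|S_e\|_{V_e^{-1}}\le\beta$ for a known $\beta\lesssim\sqrt d$.

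**The Outcome Terms.** Let $Z=\sum_e\nabla_e^\top W_eV_e^{-1}S_e$, with blocks $Z_j$. Fix $j$, and let $\pm$ denote the sign with which $\theta^{(j)}$ enters $\nabla_e\theta$. On the variables $(u,(u_e)_{e\ni j})$, let $M$ be the quadratic form
$$\lambda\|u\|^2+\sum_{e\ni j}\Big(\|{\pm u}-u_e\|_{V_e}^2+\|u_e\|_{\Sigma_e^{-1}}^2\Big).$$
Eliminating the $u_e$ leaves the Schur complement $H_j$. A linear form $\sum_ez_e^\top(\pm u-u_e)$ therefore has squared dual norm
$$\sum_{e\ni j}\ell_e(z_e)+\Big\|\sum_{e\ni j}\pm W_eV_e^{-1}z_e\Big\|_{H_j^{-1}}^2 .$$

Let $n$ be the form with $z_e=S_e$, so that $\|Z_j\|^2_{H_j^{-1}}\le\|n\|^2_{M^{-1}}$. A record with $e\ni j$ contributes the form $\phi=x^\top(\pm u-u_e)$, which satisfies
$$\|\phi\|_{M^{-1}}^2=\ell_e(x)+\|\tilde x\|_{H_j^{-1}}^2\le2\ell_e(x).$$
Updating the $\Sigma_e$ only increases $M$. Lemma 5 thus yields
$$\|Z_j\|_{H_j^{-1}}^2\le\beta_j^2:=C\Big(\log T+\sum_{\text{genuine so far},\ e\ni j}\ell_e(x)\Big).$$
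By Lemma 4, $\sum_j\beta_j^2\lesssim gD$ throughout.

**The Residual Term.** Let $V=\lambda I+\sum_e\nabla_e^\top V_e\nabla_e\succeq L$ and $\alpha=g\sqrt d$. An *expert* keeps an offset $v$, initially zero, and the estimate
$$\tilde\theta=V^{-1}\Big(v+\sum_{\text{records}}\nabla_e^\top xy\Big).$$
In each round and for each $e$, fix a $1/2$-net of the $V^{-1}$-unit sphere of the subspace $\{r_e(x):x\in\mathbb R^d\}$, of size at most $5^d$. A *repair* adds $\alpha r$ to $v$, for a net point $r$.

Consider a process that knows $\theta$ and, at the start of each round, makes repairs as long as some net point has $r^\top(\theta-\tilde\theta)>\alpha$. Each repair lowers $\|\tilde\theta-\theta\|_V^2$ by at least $\alpha^2$. By Lemma 5 with $n=V(\tilde\theta-\theta)$ and $M=V$, records raise this quantity by $\widetilde O(D)$ in total. The process therefore makes at most $m\lesssim D/\alpha^2\lesssim g$ repairs, for a known $m$. After the repairs of a round,
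$$|r_e(x)^\top(\tilde\theta-\theta)|\le2\alpha\|r_e(x)\|_{L^{-1}}\qquad\text{for all }e,x.$$

Let $\mathcal E$ contain one expert for every list of at most $m$ triples (round, pair, net index). Then $\log|\mathcal E|\lesssim gd$. One of these, the *good* expert, reproduces the process above.

**Combining the Three Terms.** Guided by (12), each expert estimates $x^\top\nabla_e\theta$ by
$$\hat z_e(x)=h^\top V_e\hat\theta_e+\tilde x^\top\nabla_eH^{-1}\sum_{e'}\nabla_{e'}^\top W_{e'}\hat\theta_{e'}+r_e(x)^\top\tilde\theta .$$
The error of this estimate is
$$h^\top S_e+\tilde x^\top\nabla_eH^{-1}(Z-\lambda\theta)+r_e(x)^\top(\tilde\theta-\theta).$$
Since $\|\lambda\theta^{(j)}\|_{H_j^{-1}}\le1$, the good expert's absolute error is at most
$$w_e(x):=\beta\sqrt{\ell_e(x)}+\sum_{j\in e}(\beta_j+1)\|\tilde x\|_{H_j^{-1}}+2\alpha\|r_e(x)\|_{L^{-1}}.$$
This width is observable and is the same for all experts.

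Let $T_j$ count the genuine records involving $j$, so that $\sum_jT_j\le2T$. Lemma 4 and Cauchy–Schwarz give
$$\sum_{\mathrm{genuine}}w_e(x)\lesssim\sqrt{gdDT}+\sum_j(\beta_j+1)\sqrt{dT_j}+\alpha\sqrt{DT/g}\lesssim\sqrt{gdDT}. \tag{13}$$

**The Master Algorithm.** In a regular round, for an offered arm $x$, write $\bar\mu=\mu(x,\bar\theta_t)$, $\bar f(x)=\sum_k\rho_k\bar\mu_k$ and
$$\varphi(x)=\sum_{e=(j,k)}\bar\mu_j\bar\mu_k(\rho_j-\rho_k)\nabla_e^\top x .$$
This is the gradient of the mean reward at $\bar\theta_t$. Along a segment in parameter space, the second derivative of the mean reward is the covariance between the reward and the squared centered logit increment. By (8),
$$|f(x)-\bar f(x)-\varphi(x)^\top(\theta-\bar\theta_t)|\le\delta_t(x)^2. \tag{14}$$

Each expert substitutes $\hat z_e(x)$ for $x^\top\nabla_e\theta$ in this linearization to obtain an estimate $\hat f(x)$. It recommends a maximizer of $\hat f+w$, where
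$$w(x)=\delta_t(x)^2+\sum_{e=(j,k)}\bar\mu_j\bar\mu_kw_e(x).$$
The good expert has $|\hat f-f|\le w$, so its recommendation $x^\circ$ satisfies
$$\max_{\mathcal X_t}f\le f(x^\circ)+\min\{1,2w(x^\circ)\}. \tag{15}$$

The learner runs exponential weights on $\mathcal E$ with rate $\eta=\sqrt{gd/(DT)}$. Let $\pi$ be the induced distribution on $\mathcal X_t$. By Kiefer and Wolfowitz (1960), some distribution $\nu$ on $\mathcal X_t$ satisfies $\varphi(x)^\top(\mathbb E_\nu\varphi\varphi^\top)^{-1}\varphi(x)\le D$ for all offered $x$. Inverses here are taken on the span of the $\varphi(x)$.

The learner draws $x_t$ from $\pi'=(1-\gamma)\pi+\gamma\nu$, where $\gamma=4\eta D\le1/2$. Put $\Gamma=\mathbb E_{\pi'}\varphi\varphi^\top$ and $s(x)=\|\varphi(x)\|_{\Gamma^{-1}}^2$. Then $s\le1/(4\eta)$ and $\mathbb E_\pi s\le2D$. An expert recommending $x$ receives the gain
$$\widehat G_t(x)=\bar f(x)+\varphi(x)^\top\Gamma^{-1}\varphi(x_t)\big(\rho_{o_t}-\bar f(x_t)\big)+\min\{2,3w(x)\}+\eta s(x).$$

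We have $|\eta\widehat G_t|\le1$. The usual exponential-weights argument, based on $e^z\le1+z+z^2$ for $|z|\le1$, gives
$$\sum_t\widehat G_t(x_t^\circ)-\sum_t\mathbb E_\pi\widehat G_t\le\frac{\log|\mathcal E|}\eta+\eta\sum_t\mathbb E_\pi\widehat G_t^2. \tag{16}$$

Let $\mathbb E_t$ denote expectation given the past and $\mathcal X_t$, and put $\Delta_t=\mathbb E_t\,\delta_t(x_t)^4$. By (14) and Cauchy–Schwarz, the first two terms of $\widehat G_t(x)$ estimate $f(x)$ with absolute bias at most
$$\delta_t(x)^2+\sqrt{s(x)\Delta_t}\le\delta_t(x)^2+\eta s(x)+\Delta_t/\eta .$$
Although the identity of the good expert depends on the future, $x_t^\circ$ is determined by $\theta$, the past and $\mathcal X_t$. Using (15), we obtain
$$\mathbb E_t\widehat G_t(x_t^\circ)\ge\max_{\mathcal X_t}f-\Delta_t/\eta,$$
$$\mathbb E_t\mathbb E_\pi\widehat G_t\le\mathbb E_\pi[f+4w]+4\eta D+\Delta_t/\eta,\qquad \mathbb E_t\mathbb E_\pi\widehat G_t^2\le CD .$$

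**Wrapping up the proof.** Stop at the first round at whose start (8) or one of the applications of Lemma 5 fails. This is a stopping time, and it occurs by round $T$ with probability $O(1/T)$.

Take expectations in (16) over the regular rounds before that time. Equation (9) gives $\mathbb E\sum\Delta_t\le1$. Equations (10) and (13) give
$$\mathbb E\sum w(x_t)\le C_1+\widetilde O(\sqrt{gdDT}).$$
Since $\pi\le2\pi'$ and mixing with $\nu$ costs at most $\gamma T$,
$$\mathbb E[\mathrm{Reg}(T)]\lesssim\frac{\log|\mathcal E|+2}{\eta}+\eta DT+\sqrt{gdDT}+\mathsf P\lesssim dK^{2/3}\sqrt T+\mathsf P .$$

For a fixed arm-set, let each expert always recommend one point of a $T^{-2}$-net of that set, and take $w=\delta_t^2$. As $f$ is $2B$-Lipschitz, (15) holds for one expert up to an error of $2B/T^2$. Now $\log|\mathcal E|\lesssim d$, and the same master with $\eta=\sqrt{d/(DT)}$ gives $\widetilde O(d\sqrt{KT})+\mathsf P$. ∎

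## 5 CONCLUSION

For rewards in $[0,1]$ and adaptive arm-sets, the leading term of Lee et al. (2024a) can be improved to $dK^{2/3}\sqrt T$, but not below $dK^{3/5}\sqrt T$. Adaptivity thus has a polynomial cost in the number of outcomes, even when no limit is placed on the number of arms.

We have not determined the exact exponent. It also remains open what the rate is for $K\gg d^5$, and whether a polynomial-time learner can attain a leading term sublinear in $K$.
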